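\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Cech}{\v{C}ech}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\supp}{supp}

\title{Universality of Persistent Homology with Gaussian Kernels in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boissonnat and Dutta approximate the \Cech{} filtration of the Gaussian kernel power distance (GKPD) by a Euclidean filtration. We ask what restrictions the dimension of the data places on the kernel filtration itself, and show that up to suspension there are none, already in the plane. Every finite filtration of simplicial complexes, suspended sufficiently often, occurs up to homotopy at a sequence of scales in the GKPD filtration of a planar point set. For a single complex the point set has polynomial size, and the homotopy type persists over an interval of inverse polynomial length. Thus planar data can produce arbitrary torsion, and deciding whether a given homology group vanishes is PSPACE-hard. We also show that the suspension cannot be omitted in any fixed dimension. All results hold for the unweighted kernel distance too.

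The main ingredient is a description of the kernel \Cech{} complex of $k$ separated convex tiles, at suitable scales, by configurations of $k$ particles, one in each tile. Squares and triangles are enough to encode any complex in such configurations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Persistent homology (PH) summarizes a point cloud by following the topology of a growing family of complexes. With the Euclidean distance, the dimension of the data limits what can appear. A \Cech{} complex of points in $\R^D$ has the homotopy type of a subset of $\R^D$. For fixed $D$ its Betti numbers are polynomially bounded (see~\cite{EP} for the exact orders) and computable in polynomial time. In the plane it is homotopy equivalent to a graph. Facts of this kind are the reason to reduce the dimension before computing PH~\cite{Sheehy,Lotz,ABDL}.

\paragraph*{Persistent Homology with Gaussian Kernels}
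Phillips, Wang and Zheng~\cite{PWZ} introduced a power distance built from the Gaussian kernel as a tool for robust inference. Boissonnat and Dutta~\cite{BD} named it the Gaussian kernel power distance (GKPD), and studied its \Cech{} filtration through minimum enclosing balls in the Hilbert space of the kernel. They use random Fourier features to approximate this filtration, within a factor $1+\e$, by a Euclidean one. Their target dimension is $O(\e^{-2}\log n)$ for $n$ points, or $O(D\e^{-2}\log(Dr/\e))$ for data of diameter $r$ in $\R^D$. The conference version~\cite{BD24} adds a stable rank hypothesis, and S.~Dutta and K.~Dutta~\cite{DD} treat data on manifolds.

These results suggest that low-dimensional data have simple kernel filtrations. Homology need not vanish above degree $D$: distant points lift to nearly orthogonal vectors, and so produce the skeleta of a simplex. But skeleta of a simplex are only wedges of spheres. This leads to our question: \emph{which spaces, and which filtrations, can a Gaussian kernel produce from data of a fixed dimension?}

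\paragraph*{Realization Problems for Geometric Complexes}
We know of no earlier work on this question. The closest results concern Rips complexes. Chambers, de Silva, Erickson and Ghrist~\cite{CSEG} showed that planar Rips complexes have free fundamental groups. They obtain other groups from quasi-Rips complexes, in which edges of intermediate length may be chosen at will. Adamaszek, Frick and Vakili~\cite{AFV} realized every complex that embeds piecewise linearly in $\R^D$ as a Rips complex in $\R^D$, up to homotopy. There the dimension grows with the complex.

In combinatorics, every suspension of a finite complex is homotopy equivalent to the independence complex of a bipartite graph~\cite{NR}. Iterated suspensions can be realized by graphs of degree at most three, and, by a result of Skwarski, by planar graphs (see~\cite{Barmak}). Deciding whether a homology group of a clique complex vanishes is NP-hard~\cite{AS}, and indeed PSPACE-complete~\cite{Rudolph}. These results concern abstract graphs. In our setting the dimension is fixed, and every simplex and every weight is determined by the positions of the points.

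\subsection{Our Contribution}

Informally, our main theorem says that \emph{up to suspension, every finite filtration occurs in the Gaussian kernel filtration of a planar point set}. In particular, the PH of any dataset in any dimension is reproduced exactly, with a shift of degree, at suitable scales of a planar dataset. The formal statement is Theorem~\ref{thm:main} in Section~\ref{sec:main}. It identifies the whole homotopy type at these scales, with no extra summands.

For a single complex the construction takes polynomial time. Hence kernel PH, with the degree as part of the input, is PSPACE-hard in the plane, even when an inverse polynomial error in the scale is allowed (Corollary~\ref{cor:hard}).

The dimension does restrict something that suspension destroys. Theorem~\ref{thm:cup} bounds the length of non-zero cup products in terms of $D$ and the lowest degree of non-zero homology. So a torus of large dimension is not a kernel \Cech{} complex in $\R^D$, and the suspension in the main theorem is necessary.

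To prove the main theorem, we sample $k$ separated convex tiles. At the scales we use, the complex is determined by $k$ particles, one in each tile, and records whether some two of them are close. A particle cannot be close to both its left and its right neighbour, so a row of squares acts as a wire. A square lets two wires cross, and a triangle couples them. Most of the work goes into showing that sampling and weights create no further topology.

\paragraph*{Organization of paper}
Section~\ref{sec:back} fixes notation. Section~\ref{sec:energy} expresses radii of enclosing balls through an energy. Section~\ref{sec:tiles} encodes a filtration by tiles, and Section~\ref{sec:sample} analyzes the kernel filtration of a sample of the tiles. The main results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:concl} lists what remains open.

\section{Background}
\label{sec:back}

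\subsection{Complexes and Filtrations}

For a finite set $S$, let $\Delta(S)$ be the simplex of probability measures on $S$. We identify a simplicial complex on $P$ with the union of the faces $\Delta(S)\subseteq\Delta(P)$ over its simplices $S$. We write $*$ for the join and $\Sigma^N Y=S^{N-1}*Y$ for the $N$-fold suspension, so that $\tilde H_{i+N}(\Sigma^NY)\cong\tilde H_i(Y)$. The \emph{independence complex} $\Ind(G)$ of a graph $G$ has the independent sets of $G$ as simplices.

Two filtrations with the same index set are \emph{equivalent} if corresponding spaces are related by homotopy equivalences that commute with the inclusions up to homotopy. Equivalent filtrations have isomorphic PH with any coefficients. We use two standard tools.
\begin{itemize}
\item \emph{The functorial nerve theorem}~\cite{BKRR}. If finitely many compact convex subsets of a Euclidean space grow with a parameter, then their unions and their nerves form equivalent filtrations.
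\item \emph{Quillen's fibre lemma}~\cite{Quillen}. A simplicial map is a homotopy equivalence if the preimage of every closed simplex is contractible.
\end{itemize}

\subsection{Kernels; Gaussian Kernel Power Distance}

The Gaussian kernel of bandwidth $\sigma$ is $K(x,y)=\exp(-|x-y|^2/2\sigma^2)$. Its matrix on any finite set is positive definite, and $K(x,y)=\langle\phi(x),\phi(y)\rangle$ for a smooth map $\phi$ from $\R^D$ to a Hilbert space $\calH$. For a set $P\subset\R^D$ of $n$ points, put
\[
u(p)=\frac1n\sum_{q\in P}K(p,q),\qquad \kappa=\frac1n\sum_{p\in P}u(p).
\]
The GKPD gives $p\in P$ the weight
\[
w(p)=-\Big\|\phi(p)-\frac1n\sum_{q\in P}\phi(q)\Big\|^2=2u(p)-1-\kappa .
\]

\begin{definition}[Kernel \Cech{} Complex]
The complex $\check C_\alpha(P)$ consists of the sets $S\subseteq P$ with $\rad^2(S)\le\alpha^2$, where
\[
\rad^2(S)=\min_{c\in\calH}\ \max_{p\in S}\ \big(\|c-\phi(p)\|^2-w(p)\big).
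\]
\end{definition}

We call this the \emph{weighted case}, and set $R=2+\kappa$. In the \emph{unweighted case} we replace both $w$ and $u$ by $0$, and set $R=1$. Everything below applies to both cases.

\begin{remark}
Centers range over $\calH$, as in the Decomposition Lemma of~\cite{BD} and the dimensionality reduction based on it. Confining them to $\phi(\R^D)$ gives a different complex, which is a nerve of Euclidean balls.
\end{remark}

\section{Minimum Enclosing Power Balls and Energy}
\label{sec:energy}

For a finitely supported measure $\lambda=\sum_p\lambda_p\delta_p$, define
\[
V_\lambda(x)=\sum_q\lambda_qK(x,q),\qquad I(\lambda)=\sum_{p,q}\lambda_p\lambda_qK(p,q).
\]
The \emph{energy} of $\lambda\in\Delta(P)$ is $E(\lambda)=I(\lambda)+2\sum_p\lambda_pu(p)$. It is strictly convex. The first part of the next lemma is the variational form of the Decomposition Lemma of~\cite{BD}.

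\begin{lemma}
\label{l:energy}
We have $\rad^2(S)=R-\min_{\Delta(S)}E$. The inclusion of $\check C_\alpha(P)$ in $\{\lambda\in\Delta(P):E(\lambda)\ge R-\alpha^2\}$ is a homotopy equivalence.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:energy}]
Replace the maximum over $p\in S$ by a maximum over $\lambda\in\Delta(S)$, and apply the minimax theorem. For fixed $\lambda$ the best center is $\sum_p\lambda_p\phi(p)$, and it gives the value $1-I(\lambda)-\sum_p\lambda_pw(p)=R-E(\lambda)$.

Let $\theta=R-\alpha^2$. Go through the sets $S\notin\check C_\alpha(P)$ in order of decreasing size. The relative interior of $\Delta(S)$ contains a point $b$ with $E(b)<\theta$. By convexity, a point with $E\ge\theta$ keeps this property as it moves straight away from $b$. So radial projection from $b$ deformation retracts $\Delta(S)\cap\{E\ge\theta\}$ onto its part in the boundary of $\Delta(S)$. At the end only $\check C_\alpha(P)$ remains.
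\end{proof}

Call $\lambda\in\Delta(P)$ \emph{critical} if $V_\lambda+u$ attains its maximum over $P$ at every point of $\supp\lambda$. The following is the discrete Morse argument of Bauer and Edelsbrunner~\cite{BE}. Strict convexity replaces their general position assumption.

\begin{lemma}
\label{l:morse}
Let $\alpha\le\alpha'$. If no critical measure has energy in $[R-\alpha'^2,R-\alpha^2]$, then $\check C_{\alpha'}(P)$ collapses onto $\check C_\alpha(P)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:morse}]
Group the sets $S$ by the unique minimizer $\lambda$ of $E$ on $\Delta(S)$. The optimality conditions say that $V_\lambda+u$ equals a constant $v$ on $\supp\lambda$ and is at least $v$ on $S$. So the group of $\lambda$ is
\[
\{S:\ \supp\lambda\subseteq S\subseteq S_\lambda\},\qquad S_\lambda=\{p\in P:\ V_\lambda(p)+u(p)\ge v\}.
\]
Any other set containing $\supp\lambda$ has strictly smaller minimum energy. Remove the groups in $\check C_{\alpha'}(P)\setminus\check C_\alpha(P)$ in order of increasing energy. Each of their minimizers is non-critical, so $S_\lambda\ne\supp\lambda$. When its turn comes, $\supp\lambda$ is therefore a free proper face of $S_\lambda$, and the removal is a collapse.
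\end{proof}

\section{Encoding a Filtration by Tiles}
\label{sec:tiles}

Fix a filtration $L_1\subseteq\dots\subseteq L_s$ of non-empty complexes with vertices in $[A]=\{1,\dots,A\}$. We assume it is given by non-empty \emph{generators} $F_1,\dots,F_B\subseteq[A]$ and stages $j(1),\dots,j(B)\in[s]$, so that $L_j$ consists of the subsets of the $F_b$ with $j(b)\le j$. Put
\[
\ell=\frac1{100(s+1)},\qquad \rho_j=1+4j\ell^2,\qquad \Omega_j=[\rho_j^2+2\ell^2,\ \rho_j^2+7\ell^2].
\]
Then
\begin{equation}
\label{eq:rho}
\rho_{j+1}^2\ge\rho_j^2+8\ell^2,\qquad \rho_{s+1}=1+\ell/25,\qquad \rho_{s+1}^2\le1+\ell/12 .
\end{equation}

\subsection{The Tiles}

For $a\in[A]$, \emph{row} $a$ consists of the integer points $(x,3a)$ with $3\le x\le3B+1$. For $b\in[B]$, \emph{column} $b$ consists of the integer points $(3b,y)$ with $3\le y\le3A+1$. These $5AB-A-B$ points are the \emph{sites}.

The \emph{frame} of a site $z$ is the square $(1+\ell)z+[0,\ell]^2$, except that the top frame of column $b$ is moved up by $\rho_{j(b)}-1$. Each frame holds a \emph{small tile}. At a site $(3b,3a)$ with $a\notin F_b$, the tile is the triangle spanned by the left and bottom sides of the frame. At all other sites it is the whole frame. Call the small tiles $M_1,\dots,M_{k-1}$, where
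\[
k=5AB-A-B+1 .
\]
The last tile is a segment $M_k=[-T,T]\times\{0\}$, with $T$ chosen in Section~\ref{sec:sample}. It will carry almost all the sample points, which makes the weights nearly constant. See Figure~\ref{fig:tiles}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.55]
\foreach \x/\y in {3/3,4/3,5/3,7/3,4/6,5/6,6/6,7/6,3/4,3/5,3/7,6/4,6/5,6/7}
  \fill[gray] (\x,\y) rectangle ++(0.45,0.45);
\foreach \x/\y in {6/3,3/6}
  \fill (\x,\y) -- ++(0.45,0) -- ++(-0.45,0.45) -- cycle;
\draw[thick] (0,1.7) -- (10.4,1.7) node[right] {$M_k$};
\end{tikzpicture}
\caption{The tiles for $F_1=\{1\}$ and $F_2=\{2\}$, not to scale.}
\label{fig:tiles}
\end{figure}

A \emph{contact} is a pair of small tiles whose sites are at distance $1$. It \emph{uses} the two facing sides of their frames, and its \emph{gap} is the distance between these sides. The top contact of column $b$ has gap $\rho_{j(b)}$, and all other contacts have gap $\rho_0=1$. Small tiles that do not form a contact are at distance at least $\sqrt2$. The segment is at distance at least $3$ from all small tiles.

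Two contacts \emph{conflict} if they use opposite sides of a frame, or the right and top sides of a frame holding a triangle. The shapes have two properties.
\begin{enumerate}
\item[(T1)] If two contacts conflict at a tile, then the distances from any point of the tile to the two sides they use sum to at least $\ell$.
\item[(T2)] Given contacts without conflicts, each small tile has a corner that lies on all the sides of its frame that they use.
\end{enumerate}
Let $G_j$ be the graph whose vertices are the contacts of gap at most $\rho_j$ and whose edges are the conflicts.

\subsection{The Conflict Graph}

For a single graph, the next two lemmas follow from known results on independence complexes~\cite{Csorba,NR,Barmak}. We give proofs because we need maps that respect the filtration.

\begin{lemma}
\label{l:path}
Let $H_1\subseteq\dots\subseteq H_s$ be induced subgraphs of $H_s$. Let $v,x,y,v'$ be an induced path in $H_s$, with $x,y$ of degree two and $v,x,y\in H_1$. Contract this path to a vertex $z$. Let $H_j'$ be the subgraph of the result induced by the vertices of $H_j$ off the path, together with $z$ if $v'\in H_j$. Then $(\Ind H_j)_j$ is equivalent to $(\Sigma\Ind H_j')_j$.
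\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:path}]
Let $Y$ be the complex of independent sets of $H_j$ that avoid the path, including the empty set. Let $Y_v$ and $Y_{v'}$ consist of those that stay independent on adding $v$ and $v'$ respectively, and let $Y_z=Y_v\cap Y_{v'}$. If $v'\notin H_j$, then $Y_{v'}$ and $Y_z$ have no members, and joins with them are omitted. Let $S^0$ be the two points $x,y$. Then
\[
\Ind H_j=(S^0*Y)\cup([v,y]*Y_v)\cup([x,v']*Y_{v'})\cup([v,v']*Y_z).
\]
In order of decreasing $|S|$, remove the pairs $S\cup\{v\}$, $S\cup\{v,y\}$ for $S\in Y_v\setminus Y_z$, and the pairs $S\cup\{v'\}$, $S\cup\{x,v'\}$ for $S\in Y_{v'}\setminus Y_z$. These are collapses. They leave $(S^0*Y)\cup(\Gamma*Y_z)$, where $\Gamma$ is the arc with consecutive vertices $y,v,v',x$. Identifying $\Gamma$ with the arc $S^0*z$ turns this space into $S^0*(Y\cup z*Y_z)=\Sigma\Ind H_j'$. The resulting embeddings $\Sigma\Ind H_j'\to\Ind H_j$ commute with the inclusions.
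\end{proof}

\begin{lemma}
\label{l:graph}
Let $N_0=2AB-A-B+1$. Then $(\Ind G_j)_j$ is equivalent to $(\Sigma^{N_0}L_j)_j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:graph}]
The contacts of a row form a path with $3B-2$ vertices in $G_s$, and those of a column form a path with $3A-2$ vertices. The remaining edges come from the triangles. They meet these paths only in positions $1,4,7,\dots$, counted from the left or from the bottom. Apply Lemma~\ref{l:path} along each row from the left, and along each column from the bottom. After $A(B-1)+B(A-1)=N_0-1$ steps each path is a single vertex. We are left with the bipartite graphs $H_j$ on $[A]\sqcup\{b:j(b)\le j\}$, in which $a$ and $b$ are adjacent if $a\notin F_b$.

Map $\Ind H_j$ to $\Delta([A])\cup(o*L_j)$ by fixing $[A]$ and sending every $b$ to a new vertex $o$. The preimage of a closed simplex $S\subseteq[A]$ is that simplex. The preimage of a closed simplex $S\cup\{o\}$ is a cone, with apex any $b$ such that $j(b)\le j$ and $S\subseteq F_b$. By the fibre lemma the map is a homotopy equivalence. Collapsing $\Delta([A])$ to a point gives $\Sigma L_j$. Both maps commute with the inclusions.
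\end{proof}

\subsection{Particles in Tiles}

Let $\Pi=M_1\times\dots\times M_k$, and define
\[
Z(d)=\{c\in\Pi:\ |c_i-c_{i'}|^2\le d\text{ for some }i\ne i'\}.
\]

\begin{lemma}
\label{l:particles}
As $d$ ranges over $\Omega_1\cup\dots\cup\Omega_s$, the filtration $Z(d)$ is equivalent to the one that equals $\Sigma^{N_0}L_j$ on $\Omega_j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:particles}]
Let $d\in\Omega_j$. Since $d<2$, the space $Z(d)$ is covered by the compact convex sets $Z_e(d)=\{c\in\Pi:|c_i-c_{i'}|^2\le d\}$, where $e=\{M_i,M_{i'}\}$ is a contact.

Suppose $c\in Z_e(d)$. As $d<\rho_{j+1}^2$, the gap of $e$ is at most $\rho_j$, and both $c_i$ and $c_{i'}$ are within $\ell/25$ of the sides used by $e$. By (T1), conflicting contacts give disjoint sets. Conversely, given an independent set of $G_j$, put the particles at the corners from (T2). Each of its contacts then has squared length at most $\rho_j^2+\ell^2\le d$.

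So the nerve of the cover is $\Ind G_j$. Apply the nerve theorem and Lemma~\ref{l:graph}.
\end{proof}

\section{The Kernel Filtration of the Sampled Tiles}
\label{sec:sample}

\subsection{Bandwidth and Sample}

Write $\Lambda=\sigma^{-2}\ge1$ and $\zeta=e^{-\Lambda/2}$, so that $K(x,y)=\zeta^{|x-y|^2}$. We have
\[
\nabla_xK(x,y)=\Lambda K(x,y)(y-x).
\]
This gradient has norm at most $\sqrt\Lambda$ everywhere, and at most $\Lambda t\zeta^{t^2}$ if $|x-y|\ge t\ge1$. The Hessian has norm at most $\Lambda$.

We write $\tO(g)$ for a quantity of absolute value at most $(k\Lambda)^{c}g$, where $c$ is an absolute constant. Finitely many such constants occur. Take an absolute constant $c_0$ sufficiently larger than all of them, and let $1/\sigma$ be the least positive integer with
\begin{equation}
\label{eq:sigma}
(k\Lambda)^{c_0}\le\zeta^{-\ell^2}.
\end{equation}
Thus a factor $\zeta^{\ell^2}$ outweighs every factor hidden by $\tO$. For fixed $s$ we have $\Lambda=O(\log k)$, so $1/\zeta$ is polynomial in $k$.

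Let $\omega\in[1/\zeta,2/\zeta]$ be a multiple of the integer $1/\ell$, and set $T=\omega^2$. The point set is $P=P_1\cup\dots\cup P_k$, where
\[
P_i=M_i\cap\omega^{-2}\Z^2\quad(i<k),\qquad P_k=M_k\cap\omega^{-6}\Z^2 .
\]
Cutting each grid square along its diagonal of slope $-1$ triangulates every small tile $M_i$ with vertex set $P_i$. The points of $P_k$ subdivide $M_k$.

We have $|P_i|\le\omega^4$ for $i<k$, and $2\omega^8\le n\le3\omega^8$. So the small tiles contribute at most $k\omega^{-4}$ to $u$. The segment contributes at most $(1+\sqrt{2\pi}\,\sigma\omega^6)/n$ everywhere, and at most $\zeta^9$ on the small tiles. Hence $u\ge0$ and
\begin{equation}
\label{eq:u}
u=\tO(\zeta^2)\ \text{ on }P,\qquad u=\tO(\zeta^4)\ \text{ on }P\setminus P_k .
\end{equation}
By Lemma~\ref{l:energy}, the complex $\check C_\alpha(P)$ with $\alpha^2=R-1/k-\zeta^d$ can be replaced by
\[
\calE(d)=\{\lambda\in\Delta(P):\ E(\lambda)\ge1/k+\zeta^d\}.
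\]

\subsection{Concentrating a Measure into Particles}

We compare $\calE(d)$ with a space of measures having one atom per tile. Modelling level sets of an energy by measures with few atoms is an idea of Bahri and Coron~\cite{BC}; spaces of measures as models of geometric complexes appear in~\cite{AAF}.

Let $J=M_1*\dots*M_k$ be the space of measures $\nu=\sum_im_i\delta_{c_i}$ with $m\in\Delta([k])$ and $c\in\Pi$. With $\bar m=(1/k,\dots,1/k)$ and $d\ge1$, put
\[
W(d)=\{\nu\in J:\ |m-\bar m|^2\ge\zeta^d\ \text{ or }\ c\in Z(d)\}.
\]
This is well defined, because the first condition holds whenever some $m_i$ vanishes.

\begin{lemma}
\label{l:join}
The filtration $W(d)$ is equivalent to $\Sigma^{k-1}Z(d)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:join}]
Write $\Delta=\Delta([k])$. Let $J_0\subset J$ be the part with $m\in\partial\Delta$, and let $W'(d)$ be the union of $J_0$ and the part with $c\in Z(d)$. Dilate $m$ about $\bar m$ by a growing factor, stopping when it reaches $\partial\Delta$. This homotopy preserves $W(d)$ and $W'(d)$, and in finite time carries the first into the second. So the inclusion $W'(d)\subseteq W(d)$ is a homotopy equivalence.

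The space $W'(d)$ is obtained by gluing $\Delta\times Z(d)$ to $J_0$ along $\partial\Delta\times Z(d)$. The projection $J_0\to\partial\Delta$ is a homotopy equivalence, since the tiles are convex. Replacing $J_0$ by $\partial\Delta$ therefore preserves the homotopy type, and yields $\partial\Delta*Z(d)=\Sigma^{k-1}Z(d)$. The inclusion and the projection commute with increasing $d$.
\end{proof}

Let $\beta:\Delta(P)\to J$ move all the mass in each tile to its center of mass. For a finitely supported measure $\nu$ on the tiles, let $\gamma(\nu)\in\Delta(P)$ be obtained by spreading each atom over the vertices of its triangle or edge, according to its barycentric coordinates. The maps $\beta$ and $\gamma|_J$ are continuous, and $\beta\gamma$ is the identity of $J$.

\begin{lemma}[Concentration Lemma]
\label{l:conc}
For $1\le d\le5/4$ we have $\gamma(W(d))\subseteq\calE(d+\ell^2)$ and $\beta(\calE(d))\subseteq W(d+\ell^2)$. The map $\gamma\beta:\calE(d)\to\calE(d+2\ell^2)$ is homotopic to the inclusion.
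\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:conc}]
For $\nu\in J$,
\[
I(\nu)-\frac1k=|m-\bar m|^2+\sum_{i\ne i'}m_im_{i'}K(c_i,c_{i'}).
\]
If $|m-\bar m|^2<\zeta^d$, then all $m_i\ge1/(2k)$. It follows that
\begin{equation}
\label{eq:W}
I(\nu)-\frac1k\ge\frac{\zeta^d}{2k^2}\ \text{ on }W(d),\qquad I(\nu)-\frac1k<2\zeta^d\ \text{ on }J\setminus W(d).
\end{equation}
The map $\gamma$ moves mass by at most $\sqrt2\,\omega^{-2}$. With~\eqref{eq:u}, this gives $E(\gamma\nu)=I(\nu)+\tO(\zeta^2)$ for every finitely supported probability measure $\nu$ on the tiles. The first inclusion follows.

Now let $\lambda\in\Delta(P)$ have mass $m_i$ and center of mass $c_i$ in $M_i$. For $t\in[0,1]$, obtain $\lambda^t$ by moving each $p\in P_i$ to $p+t(c_i-p)$. Put $\eta_i=\sum_{p\in P_i}\lambda_p|p-c_i|$. We compare $I(\lambda^t)$ with $I(\lambda)$.

For $p,q$ in one small tile, $K(p,q)\ge\zeta^{2\ell^2}$, and the motion multiplies it by at least $1+\frac12\Lambda t|p-q|^2$. Also, by the Cauchy--Schwarz inequality,
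\[
\sum_{p,q\in P_i}\lambda_p\lambda_q|p-q|^2=2m_i\sum_{p\in P_i}\lambda_p|p-c_i|^2\ge2\eta_i^2 .
\]
So the pairs in $M_i$ gain at least $\Lambda t\zeta^{2\ell^2}\eta_i^2$. Between distinct small tiles, $K$ is $\Lambda\zeta$-Lipschitz in each variable, so these pairs lose at most $2\Lambda t\zeta\sum_{i<k}\eta_i$. Pairs within the segment lose nothing, and pairs with exactly one point on it lose at most $\zeta^9$ in total. Therefore
\[
I(\lambda^t)-I(\lambda)\ \ge\ \Lambda t\sum_{i<k}\big(\zeta^{2\ell^2}\eta_i^2-2\zeta\eta_i\big)-\zeta^9\ \ge\ -k\Lambda\zeta^{2-2\ell^2}-\zeta^9 .
\]
If $\lambda\in\calE(d)$, then both $I(\lambda^t)$ and $E(\gamma\lambda^t)$ are at least $1/k+\zeta^d-\tO(\zeta^{3/2})\ge1/k+2\zeta^{d+\ell^2}$. Since $\lambda^1=\beta\lambda$, the second inclusion follows from~\eqref{eq:W}. The required homotopy is $(\lambda,t)\mapsto\gamma\lambda^t$. It is continuous also where some $m_i$ vanishes, because its part in $M_i$ has total mass $m_i$.
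\end{proof}

\subsection{A Gap in the Critical Values}

The Concentration Lemma gives only an interleaving, which allows short-lived extra homology. The next lemma excludes this. As in the Morse theory of hard spheres~\cite{BBK}, the proof treats criticality as a balance of forces.

\begin{lemma}[Gap Lemma]
\label{l:gap}
No critical measure has energy $1/k+\zeta^d$ with $d\in\Omega_j$ and $j\in[s]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:gap}]
Suppose $\lambda$ is such a measure. Let $V=V_\lambda$, $v=\max_P(V+u)$, $S_i=P_i\cap\supp\lambda$ and $m_i=\lambda(P_i)$. Since $E(\lambda)=v+\sum_p\lambda_pu(p)$,
\begin{equation}
\label{eq:v}
v=1/k+\zeta^d+\tO(\zeta^2).
\end{equation}

\smallskip\noindent\emph{Step 1: the mass on the segment is nearly a multiple of $v$.}
Let $V_k=\sum_{q\in S_k}\lambda_qK(\cdot,q)$. Let $p\in S_k$ be non-zero, and let $p'$ be the next point of $P_k$ towards the origin. Then $\sum_{q\in P_k}K(p',q)\ge\sum_{q\in P_k}K(p,q)$: the difference telescopes to a kernel value at distance at most $T$, minus one at distance at least $T$. The contributions of the small tiles to $u$ and $V$ have gradient $\tO(\zeta^9)$ on $M_k$. So criticality gives $V_k(p')-V_k(p)\le\omega^{-6}\tO(\zeta^9)$.

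By Taylor's formula, the derivative of $V_k$ at $p$ towards the origin is at most $\tO(\zeta^6)$. Multiply by $\lambda_p|p|$, use $|p|\le\omega^2$, and sum over $p$. Symmetrizing, we get
\[
\tO(\zeta^4)\ \ge\ -\sum_{p\in S_k}\lambda_p\langle\nabla V_k(p),p\rangle=\frac\Lambda2\sum_{p,q\in S_k}\lambda_p\lambda_qK(p,q)|p-q|^2 .
\]
Since $1-K(p,q)\le\frac\Lambda2|p-q|^2$, this gives $\sum_{p,q\in S_k}\lambda_p\lambda_q\big(K(p,q)-K(p,q)^2\big)=\tO(\zeta^4)$.

On $S_k$ we have $v-\tO(\zeta^2)\le V_k\le v$. Consider the positive definite matrix $X$ with entries $\sqrt{\lambda_p\lambda_q}\,K(p,q)$, for $p,q\in S_k$. It is similar to the non-negative matrix $(K(p,q)\lambda_q)$, whose row sums are $V_k(p)\le v$. So its eigenvalues $x$ lie in $[0,v]$. They sum to $m_k$, and
\[
\sum_xx(v-x)=vm_k-\sum_{p,q\in S_k}\lambda_p\lambda_qK(p,q)^2=\sum_{p\in S_k}\lambda_p\big(v-V_k(p)\big)+\tO(\zeta^4)=\tO(\zeta^2).
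\]
As $\min(x,v-x)\le2x(v-x)/v$, there is an integer $k''$ with
\begin{equation}
\label{eq:segment}
m_k=k''v+\tO(\zeta^2).
\end{equation}
This also holds if $S_k$ is empty.

\smallskip\noindent\emph{Step 2: the mass in a small tile is nearly at one point.}
Let $i<k$ and $p\in S_i$. If $p'$ is adjacent to $p$ in the triangulation of $M_i$, then $V(p')-V(p)\le u(p)=\tO(\zeta^4)$. By Taylor's formula, the derivative of $V$ at $p$ towards $p'$ is at most $\tO(\zeta^2)$. The triangles have no obtuse angles, so every unit vector pointing from $p$ into $M_i$ is a combination of two such unit directions with coefficients in $[0,1]$. Hence
\begin{equation}
\label{eq:force}
\langle\nabla V(p),y-p\rangle\le\tO(\zeta^2)\,|y-p|\qquad\text{for all }p\in S_i,\ y\in M_i .
\end{equation}
From $v=V(p)+u(p)\le m_i+\zeta+u(p)$ we also get $m_i\ge1/(2k)$.

Suppose $S_i$ has diameter $\e_i>0$, attained by $p$ and $p^*$. Let $\mathbf e=(p^*-p)/\e_i$. For $q\in S_i$, the numbers $\langle q-p,\mathbf e\rangle$ and $\langle p^*-q,\mathbf e\rangle$ are non-negative and sum to $\e_i$. The other tiles contribute at most $\Lambda\zeta$ to the norm of $\nabla V$ on $M_i$. So~\eqref{eq:force} gives
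\[
\Lambda\zeta^{2\ell^2}m_i\e_i-2\Lambda\zeta\ \le\ \langle\nabla V(p)-\nabla V(p^*),\mathbf e\rangle\ \le\ \tO(\zeta^2).
\]
Thus every $S_i$ with $i<k$ has diameter $\tO(\zeta^{1-2\ell^2})$.

\smallskip\noindent\emph{Step 3: the energy locates the closest pair.}
Let $k'$ be the number of occupied small tiles, and choose $c_i\in S_i$ in each of them. Sums in this step range over these tiles. By Step 2,
\[
v=V(c_i)+u(c_i)=m_i+\sum_{i'\ne i}m_{i'}K(c_i,c_{i'})+\tO(\zeta^{3/2}).
\]
Each $K(c_i,c_{i'})$ is at most $\zeta$. So $m_i=v+\tO(\zeta)$, and we may replace $m_{i'}$ by $v$ in the sum. Put $\Psi=\sum_{i<i'}K(c_i,c_{i'})$. Summing over $i$ and using~\eqref{eq:segment} gives
\[
1/v=k'+k''-2\Psi+\tO(\zeta^{3/2}).
\]
On the other hand, $1/v=k-k^2\zeta^d+\tO(\zeta^2)$ by~\eqref{eq:v}. The integer $k'+k''-k$ is therefore $\tO(\zeta)$, hence zero, and $2\Psi=k^2\zeta^d+\tO(\zeta^{3/2})$.

In particular $\Psi>0$. Let $c_i,c_{i'}$ be a closest pair, at squared distance $d^*$. Then $\zeta^{d^*}\le\Psi\le k^2\zeta^{d^*}$, so $|d^*-d|<\ell^2$ by~\eqref{eq:sigma}. By~\eqref{eq:rho},
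\begin{equation}
\label{eq:closest}
\rho_j^2+\ell^2<d^*<\rho_{j+1}^2\le1+\ell/12 .
\end{equation}
So $e=\{M_i,M_{i'}\}$ is a contact of gap at most $\rho_j$. The point $c_i$ is within $\ell/25$ of the side used by $e$, and all of $S_i$ is within $\ell/5$ of it.

\smallskip\noindent\emph{Step 4: the closest pair is pulled onto the facing sides.}
Let $\mathbf n$ be the outer unit normal of that side. Let $\pi$ be the nearest point projection onto the intersection of the side with $M_i$. For $p\in S_i$ at distance $\xi_p$ from the side,
\[
\pi(p)-p=\xi_p\,y_p,\qquad y_p=\mathbf n+t_p\mathbf n',\quad 0\le t_p\le1,
\]
where $\mathbf n'$ is a unit vector orthogonal to $\mathbf n$. We can take $t_p=0$ unless $M_i$ is a triangle and $e$ uses the right or top side. In that case $\mathbf n'$ points down or left respectively, and the contact in direction $-\mathbf n'$ conflicts with $e$.

We split $\langle\nabla V(p),y_p\rangle=\Lambda\sum_q\lambda_qK(p,q)\langle q-p,y_p\rangle$ according to the tile of $q$. Occupied small tiles have mass in $[1/(2k),2/k]$. By Step 2, across a contact, kernel values between support points agree with the value between the chosen points $c$ up to a factor $2$.
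\begin{itemize}
\item For $q\in S_{i'}$ we have $\langle q-p,y_p\rangle\ge1-\ell$. This tile contributes at least $\Lambda\zeta^{d^*}(1-\ell)/(4k)$.
\item At most two further tiles form a contact with $M_i$ that does not conflict with $e$. On them $\langle q-p,y_p\rangle\ge-\ell$. Together they contribute at least $-8\ell\Lambda\zeta^{d^*}/k$.
\item Every remaining tile other than $M_i$ is at distance at least $1+4\ell/5$ from $p$; for conflicting contacts this is (T1). These tiles contribute $\tO(\zeta^{1+\ell})$.
\end{itemize}
By~\eqref{eq:closest} and $\ell\le1/200$, the three parts total at least $\Lambda\zeta^{d^*}/(8k)$.

Multiply by $\lambda_p\xi_p$ and sum over $p\in S_i$. After symmetrizing, the contribution of $M_i$ itself is
\[
\frac\Lambda2\sum_{p,q\in S_i}\lambda_p\lambda_qK(p,q)\Big(|q-p|^2-\langle q-p,\pi(q)-\pi(p)\rangle\Big)\ge0,
\]
because $\pi$ is $1$-Lipschitz. With~\eqref{eq:force} we obtain
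\[
\frac{\Lambda\zeta^{d^*}}{8k}\sum_{p\in S_i}\lambda_p\xi_p\ \le\ \sum_{p\in S_i}\lambda_p\langle\nabla V(p),\pi(p)-p\rangle\ \le\ \tO(\zeta^2)\sum_{p\in S_i}\lambda_p\xi_p .
\]
This forces $\xi_p=0$ on $S_i$. So $c_i$ lies on the side used by $e$, and by the same argument so does $c_{i'}$. Then $d^*\le\rho_j^2+\ell^2$, contradicting~\eqref{eq:closest}.
\end{proof}

\section{Proof of Main Results}
\label{sec:main}

\subsection{Universality in the Plane}

\begin{theorem}
\label{thm:main}
Let $L_1\subseteq\dots\subseteq L_s$ be non-empty simplicial complexes on at most $A$ vertices, given by $B$ generators. Let $N=7AB-2A-2B+1$. There are a set $P\subset\Q^2$ of $n$ points and a rational bandwidth $\sigma$ with the following property, in both the weighted and the unweighted case. There are scales
\[
\alpha_1^-<\alpha_1^+<\dots<\alpha_s^-<\alpha_s^+,\qquad(\alpha_j^+)^2-(\alpha_j^-)^2\ge n^{-1/6},
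\]
such that for every choice of $\alpha_j\in[\alpha_j^-,\alpha_j^+]$, the filtrations
\[
\check C_{\alpha_1}(P)\subseteq\dots\subseteq\check C_{\alpha_s}(P)\qquad\text{and}\qquad\Sigma^NL_1\subseteq\dots\subseteq\Sigma^NL_s
\]
are equivalent. Within each interval $[\alpha_j^-,\alpha_j^+]$ all inclusions are homotopy equivalences. For fixed $s$, the set $P$ and the bandwidth can be computed in time polynomial in $A$ and $B$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $P$ and $\sigma$ from Section~\ref{sec:sample}. For fixed $s$, the number $\omega$ is polynomial in $k$, which gives the running time. Let the $j$th interval consist of the $\alpha\ge0$ with $\alpha^2=R-1/k-\zeta^d$ for some $d\in\Omega_j$. Write $d_j=\min\Omega_j$. Then
\[
(\alpha_j^+)^2-(\alpha_j^-)^2=\zeta^{d_j}(1-\zeta^{5\ell^2})\ge\zeta^{4/3}\ge\omega^{-4/3}\ge n^{-1/6}.
\]
By the Gap Lemma and Lemma~\ref{l:morse}, the inclusions within an interval are homotopy equivalences. By Lemma~\ref{l:energy}, so are the inclusions among the spaces $\calE(d)$ with $d\in\Omega_j$. It therefore suffices to treat one scale in each interval.

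The Concentration Lemma provides maps
\[
W(d_j)\xrightarrow{\ \gamma\ }\calE(d_j+\ell^2)\xrightarrow{\ \beta\ }W(d_j+2\ell^2)\xrightarrow{\ \gamma\ }\calE(d_j+3\ell^2),
\]
and all four parameters lie in $\Omega_j$. The composite of the first two maps is the inclusion, which is a homotopy equivalence by Lemmas~\ref{l:particles} and~\ref{l:join}. The composite of the last two is homotopic to the inclusion, so it too is a homotopy equivalence. Thus $\beta$ has a right and a left homotopy inverse. It follows that $\beta$, and then the first map $\gamma$, are homotopy equivalences.

The maps $\gamma:W(d_j)\to\calE(d_j+\ell^2)$ are restrictions of a single map, so they form an equivalence of filtrations. By Lemmas~\ref{l:particles} and~\ref{l:join}, $(W(d_j))_j$ is equivalent to $(\Sigma^{k-1+N_0}L_j)_j$, and $k-1+N_0=N$. Lemma~\ref{l:energy} completes the proof.
\end{proof}

Rescaling $P$ gives the same complexes for any prescribed bandwidth. Taking $L_1$ to be a Moore space shows that every finitely generated abelian group is a homology group of a planar kernel \Cech{} complex. In particular, the persistence diagram of planar data can depend on the coefficient field.

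\begin{corollary}
\label{cor:hard}
Given $n$ points $P\subset\Q^2$, rationals $\sigma$ and $\alpha^2$, and an integer $i$, it is PSPACE-hard to decide whether $\tilde H_i(\check C_\alpha(P);\Q)\ne0$. This remains true under the promise that no homology class is born or dies at a squared scale within $n^{-1/6}/4$ of $\alpha^2$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Rudolph~\cite{Rudolph} proved that it is PSPACE-complete to decide, given a graph and an integer $r$, whether the clique complex $Y$ of the graph has non-zero homology in degree $r$, in characteristic zero. We may assume that the graph has $A\ge3$ vertices and is not complete. The Alexander dual $L$ of $Y$ is generated by the complements of the non-edges, so $B\le A^2$. By Alexander duality, $\tilde H_r(Y;\Q)$ and $\tilde H_{A-r-3}(L;\Q)$ have the same dimension.

Apply Theorem~\ref{thm:main} with $s=1$ and $L_1=L$, and set $i=N+A-r-3$. Take for $\alpha^2$ a rational within $n^{-1/6}/8$ of the midpoint of $[(\alpha_1^-)^2,(\alpha_1^+)^2]$. This requires $\kappa$ and powers of $\zeta$ to only $O(\log n)$ bits.
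\end{proof}

\subsection{Suspension is Necessary}

\begin{theorem}
\label{thm:cup}
For every $D$ there is an integer $C_D$ with the following property. Let $Y=\check C_\alpha(P)$ for a finite set $P\subset\R^D$, weighted or not, with any bandwidth. If $\tilde H_i(Y)\ne0$ for some $i\ge0$, then every cup product of $C_D(i+2)$ cohomology classes of positive degree on $Y$ vanishes. In particular, no such $Y$ is homotopy equivalent to the torus of dimension $3C_D$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cup}]
Rescale so that $\sigma=1$. Constants in this proof depend only on $D$. We shall cover $Y$ by finitely many open sets, each contractible within $Y$, so that every point lies in at most $\mu=O(i+2)$ of them.

This suffices, by the usual Lusternik--Schnirelmann argument. Such a cover can be refined to $\mu$ families of pairwise disjoint open sets: map $Y$ to the nerve, and pull back the open stars of its barycentric subdivision. A class of positive degree vanishes on the union of each family, so a product of $\mu$ such classes vanishes on $Y$.

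For a simplex $S$ of $Y$, the open set $O(S)=\{\lambda\in Y:\lambda(S)>0\}$ is contractible, as it deforms linearly onto $\Delta(S)$. Every set of our cover will lie in some $O(S)$.

The complex $Y$ is the nerve of the balls in $\calH$ with centers $\phi(p)$ and radii $r_p=(\alpha^2+w(p))^{1/2}$. Increasing $\alpha$ slightly without changing $Y$, we may assume that $r_p>0$ for every vertex $p$. Call a vertex \emph{large} if $r_p\ge1/100$, and \emph{small} otherwise. We use that $\|\phi(x)-\phi(y)\|\le|x-y|$, and that $|x-y|\le2\|\phi(x)-\phi(y)\|$ whenever $\|\phi(x)-\phi(y)\|\le1$.

\smallskip\noindent\emph{Large vertices.}
Let $\theta=R-\alpha^2$. If $\theta\le1/(i+2)$, then every set of at most $i+2$ points is a simplex, because $E(\lambda)\ge\sum_p\lambda_p^2$. That would give $\tilde H_i(Y)=0$. So $\theta>1/(i+2)$.

Partition $\R^D$ into grid cubes of diameter $1/100$. The large vertices in one cube form a simplex $S$, and we put $O(S)$ in the cover. Suppose a simplex of $Y$ meets $t$ cubes. Let $\lambda$ be uniform on $t$ of its vertices, one from each cube. By Gaussian decay, $V_\lambda=O(1/t)$ everywhere. Hence $I(\lambda)$ and $\sum_p\lambda_pu(p)\le\frac1n\sum_{q\in P}V_\lambda(q)$ are both $O(1/t)$. As $E(\lambda)\ge\theta$, we get $t=O(i+2)$. This covers, with multiplicity $O(i+2)$, all $\lambda\in Y$ that charge a large vertex.

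\smallskip\noindent\emph{Small vertices.}
Let $\rho<1/50$ be a power of two, and let $Q$ be a grid cube of diameter $\rho$ with center $x$. Let $N(Q)$ be the set of small vertices $q$ with
\[
r_q>\rho/2,\qquad\|\phi(q)-\phi(x)\|\le r_q+3\rho .
\]
We claim that $N(Q)$ is a union of $O(1)$ simplices of $Y$.

The ball of $q\in N(Q)$ contains a ball of radius $\rho/2$ centered on the segment $[\phi(x),\phi(q)]$, within $4\rho$ of $\phi(x)$. Also $|q-x|\le2$. The unit vectors along $\phi(y)-\phi(x)$, for $0<|y-x|\le2$, form a totally bounded set, since $\phi$ is a smooth injective immersion. Up to isometry this set does not depend on $x$. So the centers of the inscribed balls have a $\rho/2$-net of size $O(1)$. The ball of each $q\in N(Q)$ contains a point of the net, which proves the claim.

If $\lambda\in Y$ charges a small vertex, let $\tau(\lambda)$ be the geometric mean of the radii of its small vertices, weighted by $\lambda$. For each $\rho$, each $Q$, and each simplex $S$ from the claim, put in the cover the open set of those $\lambda\in O(S)$ that satisfy $\rho/2<\tau(\lambda)<2\rho$ and charge a small vertex $p\in Q$ with $r_p<2\rho$.

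These sets cover every $\lambda$ that charges a small vertex. Indeed, choose $\rho$ with $\rho/2<\tau(\lambda)<2\rho$. Then $\lambda$ charges small vertices $p,q$ with $r_p<2\rho$ and $r_q>\rho/2$. Their balls meet, so $q\in N(Q)$ for the cube $Q$ containing $p$.

Finally, a given $\lambda$ allows at most two values of $\rho$. For each of them, its vertices with $r_p<2\rho$ are pairwise within Euclidean distance $8\rho$, so they meet $O(1)$ cubes. These sets therefore have multiplicity $O(1)$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

From dimension two on, the dimension of the data places no restriction on a Gaussian kernel \Cech{} complex up to suspension, although it does restrict cup products. Our construction has large constants and shifts homology to a high degree, so it says little about the degrees usually computed in practice. It would be interesting to know whether a bounded number of suspensions suffices.

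The case of the line remains open, since our wires need the plane in order to cross. We do not know whether a kernel \Cech{} complex of points on a line can have torsion.

\end{document}
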